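# Sharp Conditions for Almost Everywhere Convergence of an Anchored Viscosity Method for Two Submodular Energies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the norm convergence of the Chen–Fan scheme for two accretive operators can be improved to almost everywhere convergence, when the viscosity term is a constant anchor $u$ and the effective steps are nonincreasing. For subdifferentials of convex submodular energies with a common minimizer, we prove almost everywhere convergence if $u\in L^2$ and the steps satisfy a doubling condition. Neither assumption can be weakened. On a nonatomic probability space, every $u\in L^p\setminus L^2$ with $1<p<2$ admits a nonlinear diffusion of this type whose iterates are unbounded outside a set of arbitrarily small measure. Every admissible nonincreasing step sequence that is not doubling admits such a diffusion and an indicator anchor whose iterates diverge almost everywhere.

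## 1. Introduction and Preliminaries

Let $(\Omega,\mu)$ be a probability space and let $L^p$ be its real Lebesgue spaces. We write $\|\cdot\|$ for the $L^2$ norm, and $x\vee y$, $x\wedge y$ for the pointwise maximum and minimum. A functional $h:L^2\to(-\infty,\infty]$ is *submodular* if
$$h(x\vee y)+h(x\wedge y)\le h(x)+h(y),\qquad x,y\in L^2.$$
By a *submodular energy* we mean a proper, convex, lower semicontinuous, submodular functional. Dirichlet integrals, total variation and indicator functions of closed convex sublattices are examples. For an $m$-accretive operator $A$, put $J_r^A=(I+rA)^{-1}$.

Continuing the work of Halpern [2], Xu [3] and Ceng et al. [4], Chen and Fan [1] studied the scheme
$$y_n=\alpha_nf(x_n)+(1-\alpha_n)S_{r_n}x_n,\qquad x_{n+1}=\beta_nf(y_n)+(1-\beta_n)y_n.\tag{1}$$
Here $f$ is a contraction, $S_r=(1-\lambda)J_r^A+\lambda J_r^B$, and $0<\lambda<1$. We call $\alpha_n,\beta_n\in(0,1)$ and $r_n>0$ *admissible* if they satisfy the assumptions of [1]: all three sequences have bounded variation, $\alpha_n,\beta_n\to0$, $\sum\alpha_n=\infty$, and $\lim r_n>0$. For a constant map $f\equiv u$, the scheme becomes
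$$x_{n+1}=\gamma_nu+(1-\gamma_n)S_{r_n}x_n,\qquad \gamma_n=\alpha_n+\beta_n-\alpha_n\beta_n.\tag{2}$$

The two applications in [1] are the simultaneous minimization of two convex functionals and a pair of nonlinear diffusion operators acting in all $L^p$, $1<p<\infty$. In the second application the iterates are functions, so one may ask whether their values converge. The results of [1], and later refinements such as [5, 6], concern only convergence in norm or metric.

The linear theory suggests that no further assumption should be needed. If $A,B$ generate symmetric Markov semigroups, $r_n=r$ and $x_1=u$, then $x_n$ is a regular weighted mean of the powers $S_r^ju$. Stein's theorem [7] gives almost everywhere convergence for every $u\in L^p$, $p>1$, and all admissible steps.

For nonlinear order-preserving maps, Krengel [8] showed that Cesàro means of orbits can diverge pointwise. Wittmann [9] obtained a pointwise ergodic theorem using the sums $s_{n+1}=u+Ts_n$ instead. The quotient $s_n/n$ is an anchored iteration when $T$ is positively homogeneous, but not in general. Almost everywhere convergence is also known for best approximations from monotone sequences of lattices [10, 11]. I know of no earlier pointwise theorem or counterexample for (2) with nonhomogeneous operators.

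In this paper we show that two restrictions appear which the linear symmetric theory does not have. The first is $u\in L^2$. The second is the doubling condition
$$\text{there is }K\text{ such that }\gamma_n\le K\gamma_m\text{ whenever }n\le m\text{ and }\sum_{j=n}^{m-1}\gamma_j\le1.\tag{D}$$
For submodular energies with a common minimizer and admissible parameters with $\gamma_n$ nonincreasing, the two conditions together are sufficient (Theorem 6). On a nonatomic space, every anchor in $L^p\setminus L^2$, $p>1$, has a counterexample (Theorem 9). So does every admissible nonincreasing step sequence violating (D) (Theorem 11).

We use the theorem of Chen and Fan only in the following uniformly smooth case.

**Lemma 1** (see [1, Theorem 7]). *Let $1<p<\infty$, let $A,B$ be everywhere defined $m$-accretive operators on $L^p$ with $Z=A^{-1}0\cap B^{-1}0\ne\emptyset$, and let $f$ be a contraction on $L^p$. For admissible parameters, (1) converges in norm to the unique $z\in Z$ such that*
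$$\int(f(z)-z)\,|y-z|^{p-1}\operatorname{sgn}(y-z)\,d\mu\le0,\qquad y\in Z.\tag{3}$$

For convex $g:\mathbb R\to\mathbb R$ and real $a,a',b,b'$, we have
$$g(a\vee a'-b\vee b')+g(a\wedge a'-b\wedge b')\le g(a-b)+g(a'-b').\tag{4}$$
Indeed, the two arguments on the left lie between those on the right and have the same sum.

**Lemma 2.** *Let $h$ be a submodular energy with $\min h=0$, and put $e_rh(x)=\min_y\{rh(y)+\frac12\|x-y\|^2\}$. Then $e_rh$ is nonnegative, convex and submodular, and it vanishes exactly on $\operatorname{argmin}h$. Its gradient $I-J_r^{\partial h}$ is $1$-Lipschitz, and $e_rh\le e_{r'}h\le(r'/r)e_rh$ for $r\le r'$.*

*Proof.* Convexity and the assertion about the gradient are standard [15, Chapter 12]. If $y,y'$ attain the minima for $x,x'$, use $y\vee y'$ and $y\wedge y'$ as competitors for $x\vee x'$ and $x\wedge x'$. Then (4) gives submodularity. The remaining assertions follow from the definition and $h\ge0$. □

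The next lemma is a penalized form of the lattice argument for best approximations; compare [10, 11].

**Lemma 3.** *Let $G_1\le G_2\le\cdots$ be $1$-strongly convex submodular energies, with minimizers $z_n$ and minima $m_n$. Then*
$$\Big\|\max_{n\le j\le N}|z_j-z_n|\Big\|^2\le4(m_N-m_n).\tag{5}$$

*Proof.* Put $M_j=z_j\vee\dots\vee z_N$. Since $G_j(z_j\wedge M_{j+1})\ge G_j(z_j)$, submodularity gives
$$G_j(M_j)\le G_j(M_{j+1})\le G_{j+1}(M_{j+1}).$$
Thus $G_n(M_n)\le m_N$, and strong convexity yields $\|M_n-z_n\|^2\le2(m_N-m_n)$. The same argument applies to $z_n\wedge\dots\wedge z_N$. Adding the two estimates proves (5). □

Our counterexamples belong to the following class of nonlocal operators.

**Definition 4.** Put $\rho(v)=\min\{\max\{v,0\},1\}$. Let $d\ge0$, and let $\nu$ be a measure on $\Omega\times\Omega$ whose two marginals are at most $\mu$. The *elementary operator* $A[\nu,d]$ is defined on $L^1$ by
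$$\int (A[\nu,d]x)\,y\,d\mu=\int\rho\big(x(s)-x(s')-d\big)\big(y(s)-y(s')\big)\,d\nu(s,s'),\qquad y\in L^1.\tag{6}$$
A *diffusion* is a finite or countable sum $A=\sum c_iA[\nu_i,d_i]$ with $c_i>0$ and $\sum c_i<\infty$.

**Lemma 5.** *A diffusion $A$ has the following properties.*

1. *$\|Ax\|_\infty\le\sum c_i$, and $A$ is Lipschitz and $m$-accretive on each $L^p$, $1<p<\infty$.*
2. *Its resolvents in the different spaces $L^p$ agree and preserve order.*
3. *$Ax=0$ if and only if $x(s)-x(s')\le d_i$ holds $\nu_i$-almost everywhere for every $i$. In particular, constants are zeros.*
4. *On $L^2$, $A$ is the gradient of a submodular energy minimized at $0$.*

*Proof.* The function $A[\nu,d]x$ is a difference of two densities with values in $[0,1]$. Hölder's inequality in (6) shows that $A[\nu,d]$ is $4$-Lipschitz on $L^p$. Since $\rho$ is nondecreasing, (6) also gives
$$\int(Ax-Ay)\,\phi(x-y)\,d\mu\ge0$$
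for nondecreasing $\phi$ with $\phi(x-y)\in L^1$. Thus $A$ is completely accretive in the sense of [13], and in particular accretive on $L^p$. An everywhere defined Lipschitz accretive operator is $m$-accretive.

The resolvents agree because $J_r^Ax-x$ is bounded. Taking $\phi=\rho$ shows that they preserve order. For (3), pair $Ax$ with $x$ and note that $\rho(v-d)v\ge0$, with equality exactly when $v\le d$. For (4), take $g(v)=\int_0^v\rho$ and
$$h(x)=\sum_i c_i\int g\big(x(s)-x(s')-d_i\big)\,d\nu_i.$$
This functional is submodular by inequality (4). □

## 2. Main Results

Throughout this section, $\lambda\in(0,1)$ and admissible parameters $\alpha_n,\beta_n,r_n$ are fixed. In particular, $\gamma_n\in(0,1)$, $\gamma_n\to0$ and $\sum\gamma_n=\infty$.

**Theorem 6.** *Let $h_1,h_2$ be submodular energies with a common minimizer, and let $A=\partial h_1$, $B=\partial h_2$. Suppose that $(\gamma_n)$ is nonincreasing and satisfies* (D). *For $u,x_1\in L^2$, let $(x_n)$ be given by (2), and let $z$ be the common minimizer nearest to $u$. Then*
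$$\lim_{N\to\infty}\Big\|\sup_{n\ge N}|x_n-z|\Big\|=0.$$
*In particular, $x_n\to z$ almost everywhere and $\sup_n|x_n|\in L^2$.*

*Proof.* Normalize $\min h_1=\min h_2=0$ and put
$$\Psi(x)=\tfrac12\|x-u\|^2,\qquad \Phi_r=(1-\lambda)e_rh_1+\lambda e_rh_2,$$
$$t_n=\frac{1-\gamma_n}{\gamma_n},\qquad F_n=\Psi+t_n\Phi_{r_n},\qquad R=\Psi(z).$$
By Lemma 2, $F_n$ is submodular and $1$-strongly convex, and its gradient is $\gamma_n^{-1}$-Lipschitz. Scheme (2) reads $x_{n+1}=x_n-\gamma_n\nabla F_n(x_n)$. The upper and lower quadratic bounds for $F_n$ at $x_n$ therefore give
$$2\gamma_n\big(F_n(x_{n+1})-F_n(v)\big)\le(1-\gamma_n)\|x_n-v\|^2-\|x_{n+1}-v\|^2,\qquad v\in L^2.\tag{7}$$

The numbers $\eta_n=|\log(r_{n+1}/r_n)|$ are summable, and
$$e^{-\eta_n}\Phi_{r_n}\le\Phi_{r_{n+1}}\le e^{\eta_n}\Phi_{r_n}.\tag{8}$$
Set $w_n=\exp\sum_{j<n}\eta_j$, $W=\sup w_n$ and $G_n=w_nF_n$. Then $G_n\le G_{n+1}$. Let $z_n$ be the minimizer of $G_n$ and $m_n$ its minimum. The sequence $(m_n)$ is nondecreasing and bounded by $WR$.

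*Step 1. We show that $\|\sup_{n\ge N}|z_n-z|\|\to0$.*

By Lemma 3 and monotone convergence, this holds with some $z'\in L^2$ in place of $z$. Since $F_n(z_n)\le F_n(z)=R$, we have $\Psi(z_n)\le R$ and $\Phi_{r_1}(z_n)\le WR/t_n\to0$. Hence $z'$ is a common minimizer with $\Psi(z')\le\Psi(z)$, so $z'=z$.

*Step 2. We find regularly spaced iterates close to the minimizers.*

Partition the positive integers into consecutive blocks $I_k=[b_k,b_{k+1})$ with $1\le\sum_{n\in I_k}\gamma_n\le2$. Put
$$\Delta_n=G_n(x_{n+1})-m_n,\qquad a_k=m_{b_{k+1}}-m_{b_k},\qquad q_k=\|x_{b_k}-z_{b_{k+1}}\|^2.$$
These numbers are nonnegative, and $\sum a_k<\infty$. For $n\in I_k$ and $v=z_{b_{k+1}}$, we have $G_n(v)\le m_n+a_k$. Thus (7) implies
$$\|x_{n+1}-v\|^2+\frac2W\gamma_n\Delta_n\le(1-\gamma_n)\|x_n-v\|^2+2\gamma_na_k.$$
Iterating this inequality over $I_k$, and separately summing it, we obtain
$$\|x_{b_{k+1}}-z_{b_{k+1}}\|^2\le \frac{q_k}{e}+4a_k,\qquad \frac2W\sum_{n\in I_k}\gamma_n\Delta_n\le q_k+4a_k.$$

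The first estimate and (5) give $q_{k+1}\le(2/e)q_k+8a_k+8a_{k+1}$, so $\sum q_k<\infty$. Choose $n_k\in I_k$ minimizing $\Delta_n$ over $I_k$. The second estimate and strong convexity now give
$$\sum_k\|x_{n_k+1}-z_{n_k}\|^2\le2\sum_k\Delta_{n_k}<\infty.\tag{9}$$

*Step 3. We show that $\sum_n\|x_{n+1}-x_n\|^2/\gamma_n<\infty$.*

The steps from $n_k$ to $n_{k+1}$ have sum at most $4$. They can be split into at most nine consecutive groups, each of sum at most $1$. By (D), there is $L\ge1$ such that $t_{n_{k+1}}\le Lt_{n_k}$ for all $k$.

Define $\varphi_r(t)=\min(\Psi+t\Phi_r)$ for $t>0$. This function is concave and nondecreasing in $t$, with values in $[0,R]$. Lemma 2 gives
$$|\varphi_r(t)-\varphi_{r'}(t)|\le R\,|\log(r/r')|.\tag{10}$$

Fix $k$, and write $i=n_k$, $j=n_{k+1}$ and $H_k=\sum_{i\le n<j}\eta_n$. For $0<\sigma<t_i$, put $c=e^{-2H_k}\varphi_{r_i}(\sigma)$. For $i\le n\le j$, define
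$$V_n=\frac{(w_i/w_n)F_n-c}{t_n-\sigma}
=\frac{(w_i/w_n)(\Psi+\sigma\Phi_{r_n})-c}{t_n-\sigma}+\frac{w_i}{w_n}\Phi_{r_n}.$$
By (8), the numerator in the last expression is nonnegative and nonincreasing in $n$, and so is the final term. Hence $0\le V_n\le V_{n-1}$ for $i<n\le j$. Taking $v=x_n$ in (7), we get
$$\frac{\|x_{n+1}-x_n\|^2}{2W\gamma_n(t_j-\sigma)}\le V_n(x_n)-V_n(x_{n+1})\le V_{n-1}(x_n)-V_n(x_{n+1}).$$
Also $F_i(x_{i+1})\le\Delta_i+\varphi_{r_i}(t_i)$ and $c\ge\varphi_{r_i}(\sigma)-2RH_k$. Summation therefore yields
$$\sum_{i<n\le j}\frac{\|x_{n+1}-x_n\|^2}{\gamma_n}
\le2W\,\frac{t_j-\sigma}{t_i-\sigma}\big(\Delta_i+\varphi_{r_i}(t_i)-\varphi_{r_i}(\sigma)+2RH_k\big).\tag{11}$$

Put $g_n=\varphi_{r_n}(t_n/L^2)$. If $t_j>t_i$, choose $\sigma=t_i^2/t_j$. The quotient in (11) is then $1+t_j/t_i\le1+L$. The interval $[t_i/L^2,t_j/L^2]$ lies to the left of $[\sigma,t_i]$, and $t_i-\sigma\le t_j-t_i$. Concavity and (10) give
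$$\varphi_{r_i}(t_i)-\varphi_{r_i}(\sigma)\le L^2\big(\varphi_{r_i}(t_j/L^2)-\varphi_{r_i}(t_i/L^2)\big)\le L^2(g_j-g_i+RH_k).$$
Thus the left side of (11) is at most
$$2W(1+L)\big(\Delta_{n_k}+L^2(g_{n_{k+1}}-g_{n_k}+RH_k)+2RH_k\big).$$
If $t_j=t_i$, the same bound follows by letting $\sigma\uparrow t_i$, since $g_j-g_i+RH_k\ge0$. These bounds are summable in $k$, by (9), the summability of $(\eta_n)$, and telescoping of $g_{n_k}\in[0,R]$.

*Step 4. We control the remaining iterates.*

Let $U_k=\sum_{n_k<n\le n_{k+1}}|x_{n+1}-x_n|$. The Cauchy–Schwarz inequality and Step 3 give
$$\sum_k\|U_k\|^2\le4\sum_n\frac{\|x_{n+1}-x_n\|^2}{\gamma_n}<\infty.$$
For $n_k<n\le n_{k+1}$, we have $|x_n-z_{n_k}|\le Y_k$, where $Y_k=|x_{n_k+1}-z_{n_k}|+U_k$. By (9),
$$\Big\|\sup_{k\ge N}Y_k\Big\|^2\le\sum_{k\ge N}\|Y_k\|^2\longrightarrow0.$$
Together with Step 1, this proves the theorem. □

**Remark 7.** If $1/\gamma_{n+1}-1/\gamma_n\le b$ for all $n$, then $\gamma_n/\gamma_{n+1}\le e^{b\gamma_n}$, so (D) holds. This covers $\alpha_n=\beta_n=(n+1)^{-a}$ for $0<a\le1$. Up to a shift of the index, it includes the parameters of [1, Example 9].

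On the other hand, (D) forces $\liminf n\gamma_n>0$ for nonincreasing steps. Indeed, for large $n$, take the largest $i<n$ with $\gamma_i+\dots+\gamma_{n-1}>1$. Then $1<n\gamma_i\le K^2n\gamma_n$. Hence the admissible choice $\alpha_n=\beta_n=1/((n+2)\log(n+2))$ violates (D).

We turn to the counterexamples. They add energies acting on widely separated time scales, a device familiar from Baillon's example [12].

**Lemma 8.** *Let $1<p<\infty$, let $f$ be a contraction on $L^p$, and let $x_1\in L^p$. Let $A_1,A_2,\dots$ be elementary operators, and let $z_i$ solve (3) on $Z_i=\bigcap_{j\le i}A_j^{-1}0$. There are a diffusion $A=\sum c_iA_i$ and indices $n_1<n_2<\cdots$ such that (1), with $B=A$, satisfies $x_{n_i}-z_i\to0$ almost everywhere.*

*Proof.* Put $n_0=0$. Given $n_{i-1}$, set
$$c_i=\frac{2^{-i-1}}{1+r_1+\dots+r_{n_{i-1}}}.$$
Let $(x_n^{(i)})$ be the iteration with both operators equal to $A^{(i)}=\sum_{j\le i}c_jA_j$. By Lemmas 1 and 5, we can choose $n_i>n_{i-1}$ with $\|x_{n_i}^{(i)}-z_i\|_p\le2^{-i-1}$.

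If $y=J_r^Ax$, then $y=J_r^{A^{(i)}}(x-r(A-A^{(i)})y)$. Hence the two resolvents differ in norm by at most $r\sum_{j>i}c_j$. Each step of (1) is nonexpansive in $x_n$, so
$$\|x_{n_i}-x_{n_i}^{(i)}\|_p\le(r_1+\dots+r_{n_i})\sum_{j>i}c_j\le2^{-i-1}.$$
Thus $\sum_i\|x_{n_i}-z_i\|_p<\infty$, which proves the assertion. □

**Theorem 9.** *Let $\mu$ be nonatomic, $1<p<2$, $u\in L^p\setminus L^2$, $x_1\in L^p$ and $0<\delta<1$. There is a diffusion $A$ such that (2), with $B=A$, converges in $L^p$ but satisfies*
$$\mu\Big\{\limsup_n|x_n|=\infty\Big\}>1-\delta.$$

*Proof.* Norm convergence holds for every diffusion, by Lemma 1. The map $x\mapsto-A(-x)$ is a diffusion whenever $A$ is, so we may assume that $u\vee0\notin L^2$.

The construction uses the mass of one high level set of $u$ repeatedly. At height $2^k$ this mass can be reused almost $2^k$ times, which accounts for the exponent $2$.

*Step 1. Choice of the sets.*

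Choose $L\ge1$ and disjoint sets $T,Q\subset\{|u|\le L\}$ with $\mu(T)>1-\delta$ and $\mu(Q)>0$. For $k\ge1$, put $D_k=\{2^k\le u<2^{k+1}\}$ and $\mu_k=\mu(D_k)$. Then $\sum2^k\mu_k<\infty$ and $\sum4^k\mu_k=\infty$. Choose $1\le b_k\le k$ tending to infinity so slowly that
$$\sum_k4^k\mu_k/b_k^2=\infty.\tag{12}$$
From now on, use only indices $k\ge k_0$ with $\mu_k>0$. Here $k_0$ is so large that $2L\le b_k\le2^{k-4}$ for these indices and
$$\sum_{k\ge k_0}2^{k+2}\mu_k<\min\{\mu(T),\mu(Q)\}.\tag{13}$$

Put $N_k=\lfloor2^{k-3}/b_k\rfloor\ge2$ and $a_{k,j}=2^{k-1}-2jb_k$ for $1\le j\le N_k$. Thus $2^{k-2}\le a_{k,j}\le2^{k-1}$. We choose sets $R_{k,j}\subset T\cup Q$ satisfying
$$\int_{R_{k,j}}(b_k-u)\,d\mu=\int_{D_k}(u-a_{k,j})\,d\mu.\tag{14}$$
Since $b_k/2\le b_k-u\le3b_k/2$ on $T\cup Q$, any such set satisfies
$$\frac{2^k\mu_k}{3b_k}\le\mu(R_{k,j})\le\frac{2^{k+2}\mu_k}{b_k}.$$
By (13) and nonatomicity, the sets $R_{k,N_k}$ can be taken pairwise disjoint in $Q$.

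For the other sets, fix a measurable map from $T$ to a circle with uniform distribution. In lexicographic order, take the sets $R_{k,j}$ with $j<N_k$ to be preimages of consecutive half-open arcs. By continuity and (13), each arc can be chosen to satisfy (14). Since $N_k-1\ge2^{k-5}/b_k$, the total length of the arcs is infinite by (12). Every point of $T$ therefore belongs to infinitely many $R_{k,j}$.

*Step 2. The operators and their limits.*

Put
$$A_{k,j}=A\big[\mu|_{D_k}\otimes\mu|_{R_{k,j}},\ a_{k,j}-b_k\big],$$
and order these operators lexicographically. Let $Z_{k,j}$ be the common zero set of the operators up to and including $A_{k,j}$.

Fix $(k,j)$. Call this pair and the pairs $(l,N_l)$ with $l<k$ *active*. The sets $D_l$ and $R_{l,i}$ belonging to active pairs are pairwise disjoint. Define $z=z_{k,j}\in L^p$ to equal $a_{l,i}$ on $D_l$ and $b_l$ on $R_{l,i}$ for each active pair $(l,i)$, and to equal $u$ elsewhere. We claim that $z$ solves (3) on $Z_{k,j}$.

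The constraint in Lemma 5(3) holds with equality for each active pair. For an earlier pair $(l,i)$ that is not active, we have $z\le a_{l,i}-2b_l$ on $D_l$ and $z\ge-L\ge-b_l$ on $R_{l,i}$. Its constraint holds as well. Thus $z\in Z_{k,j}$.

Let $y\in Z_{k,j}$ and $v=|y-z|^{p-1}\operatorname{sgn}(y-z)$. For an active pair $(l,i)$, the constraint on $y$ gives
$$(y-z)(s)\le(y-z)(s')\quad\text{for almost all }(s,s')\in D_l\times R_{l,i}.$$
Hence there is a real $\theta$ with $v\le\theta$ almost everywhere on $D_l$ and $v\ge\theta$ almost everywhere on $R_{l,i}$. The function $u-z$ is positive on the first set and negative on the second, and its integral over their union is zero by (14). Therefore
$$\int_{D_l\cup R_{l,i}}(u-z)v\,d\mu=\int_{D_l\cup R_{l,i}}(u-z)(v-\theta)\,d\mu\le0.$$
Summing over the active pairs proves (3).

*Step 3. Divergence.*

We have $z_{k,j}=b_k$ on $R_{k,j}$, and $b_k\to\infty$. By Step 1, the sequence $(z_{k,j})$ has upper limit $+\infty$ throughout $T$. Lemma 8 completes the proof. □

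To show that (D) is necessary, we first construct a gradient flow that carries a narrow bump a long distance with almost no loss of height. On a finite probability space $(X,\mu_X)$, call $A[\mu_X\otimes\mu_X,0]$ the *complete operator*.

**Lemma 10.** *For every $\varepsilon>0$, there are a finite set $X$ with uniform probability $\mu_X$, sets $E,Y\subset X$, a diffusion $A_0$ and a time $T$ with the following properties. We have $\mu_X(E)<\varepsilon$ and $\mu_X(Y)\ge1/4$, the complete operator is one of the terms of $A_0$, and the solution of*
$$\xi'=-A_0\xi,\qquad \xi(0)=1_E$$
*satisfies $\max_{0\le\tau\le T}\xi(\tau)(s)>1-\varepsilon$ for every $s\in Y$.*

*Proof.* For a large integer $v$, put
$$w=v^2,\qquad N=v^3,\qquad X=\{0,\dots,w-1+N\},\qquad E=\{0,\dots,w-1\}.$$
Then $\mu_X(E)<1/v$. On $\mathbb Z$, define
$$\xi_0=1_E,\qquad \xi_j(s)=\tfrac12\big(\xi_{j-1}(s)+\xi_{j-1}(s-1)\big),\qquad o_j=\tfrac12(w-1+j).$$
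By induction, $\xi_j$ is supported in $[0,2o_j]$ and is a nonincreasing function of $|s-o_j|$. Indeed, the symmetry of $\xi_{j-1}$ gives
$$\xi_j(s)=\tfrac12\big(\xi_{j-1}(s)+\xi_{j-1}(2o_j-s)\big),\tag{15}$$
and $2(\xi_j(s+1)-\xi_j(s))=\xi_{j-1}(s+1)-\xi_{j-1}(s-1)\le0$ for $s\ge o_j$.

Let $Y$ consist of the integers among $o_0,\dots,o_N$. Then $|Y|\ge N/2\ge|X|/4$. If $o_j\in Y$ and $\zeta_j$ is binomial with parameters $j$ and $1/2$, Chebyshev's inequality gives
$$\xi_j(o_j)=\mathbb P\big(|\zeta_j-j/2|\le(w-1)/2\big)\ge1-\frac{N}{(w-1)^2}>1-\varepsilon$$
for large $v$. It remains to make a flow pass arbitrarily close to every $\xi_j$.

For $1\le j\le N$, let $\nu_j$ give mass $1/|X|$ to each pair $(s,s')$ with $0\le s<s'$ and $s+s'=2o_j$. Put $A_j=A[\nu_j,0]$. On these pairs, $0\le\xi_{j-1}(s)-\xi_{j-1}(s')\le1$. By (15), the flow of $c_jA_j$ starting at $\xi_{j-1}$ is
$$\xi_j+e^{-2c_j\tau}(\xi_{j-1}-\xi_j).\tag{16}$$
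If $i<j$, both $\xi_{j-1}$ and $\xi_j$ satisfy $x(s)\le x(s')$ on the support of $\nu_i$, because their centers are at least $o_i$. Thus $A_i$ vanishes along (16). Consequently, (16) is also a trajectory of $\sum_{i\le j}c_iA_i$.

Fix $\eta>0$ and put $T_0=0$. Suppose that the flow of $\sum_{i<j}c_iA_i$ from $\xi_0$ is at distance less than $\eta$ from $\xi_i$ at time $T_i$, for every $i<j$. Choose $c_j>0$ so small that these strict inequalities survive the addition of $c_jA_j$. The new flow is nonexpansive in $L^2$, and (16) tends to $\xi_j$. Hence its trajectory from $\xi_0$ is at distance less than $\eta$ from $\xi_j$ at some time $T_j>T_{j-1}$.

After $N$ stages, add a sufficiently small positive multiple of the complete operator. All the strict inequalities persist. Since $X$ is finite, a sufficiently small $\eta$ gives the assertion with $T=T_N$. □

**Theorem 11.** *Suppose that $(\gamma_n)$ is nonincreasing and violates* (D), *and let $0<\delta<1$. On $[0,1]$ with Lebesgue measure, there are a set $E$ with $\mu(E)<\delta$ and a diffusion $A$ whose zeros are exactly the constants, such that (2), with $B=A$ and $x_1=u=1_E$, satisfies*
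$$x_n\to\mu(E)\ \text{ in every }L^p,\ p<\infty,\qquad \limsup_nx_n=1\ \text{ almost everywhere}.$$

*Proof. Step 1. A consequence of the failure of* (D).

Put $\ell_1=0$ and $\ell_{n+1}=(1-\gamma_n)(\ell_n+1)$. Monotonicity of $(\gamma_n)$ and induction give $\ell_n\le(1-\gamma_n)/\gamma_n$. Also $\ell_n\ge1-\gamma_1$ for $n\ge2$. We claim that
$$\liminf_n\gamma_n\ell_n=0.\tag{17}$$
Otherwise $\gamma_n\ell_n\ge c>0$ for all $n\ge2$, and then $\ell_{n+1}\le\ell_n(1+\gamma_n/c)$. If $2\le n\le m$ and $\sum_{j=n}^{m-1}\gamma_j\le1$, it follows that
$$c/\gamma_m\le\ell_m\le e^{1/c}\ell_n\le e^{1/c}/\gamma_n.$$
This gives (D), with the case $n=1$ costing only a factor $\gamma_1/\gamma_2$. The contradiction proves (17).

*Step 2. The iteration follows the flow of Lemma 10.*

Take $X,E,Y,A_0,T,\xi$ from that lemma. Let $N\to\infty$ along a sequence realizing (17), and put $\kappa=(\gamma_N/\ell_N)^{1/2}$. Then
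$$\kappa\to0,\qquad \kappa\ell_N=\gamma_N/\kappa\to0.\tag{18}$$
Run (2) on $X$ with $A=B=\kappa A_0$ and $x_1=u=1_E$. By Lemma 5, $0\le x_n\le1$. Below, $C$ denotes constants independent of $N$.

Since $\|S_{r_n}x-x\|\le C\kappa$, we have
$$\|x_{n+1}-u\|\le(1-\gamma_n)(\|x_n-u\|+C\kappa).$$
Hence $\|x_N-u\|\le C\kappa\ell_N$.

For $n\ge N$, put $\tau_n=\kappa\sum_{N\le j<n}r_j$. The function $\tau\mapsto A_0\xi(\tau)$ is Lipschitz, so
$$\|\xi(\tau_{n+1})+\kappa r_nA_0\xi(\tau_{n+1})-\xi(\tau_n)\|\le C\kappa^2.$$
Nonexpansiveness of the resolvent now yields
$$\|x_{n+1}-\xi(\tau_{n+1})\|\le\|x_n-\xi(\tau_n)\|+\gamma_N+C\kappa^2.$$
The times $\tau_n$ pass $T$ within $C/\kappa$ steps and have mesh at most $C\kappa$. During these steps, the error is at most $C(\kappa\ell_N+\gamma_N/\kappa+\kappa)$, which tends to zero by (18). Thus, for all sufficiently large $N$ in our sequence, every $s\in Y$ satisfies $x_n(s)>1-\varepsilon$ for some $n\ge N$.

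*Step 3. A product construction.*

Apply Step 2 with $\varepsilon_k=\delta2^{-k}$ for $k\ge1$. We obtain sets $X_k,E_k,Y_k$ and diffusions $A_k$ whose coefficients sum to at most $2^{-k}$. The corresponding iterates satisfy
$$\sup_{n\ge k}x_n^{(k)}(s)>1-\varepsilon_k,\qquad s\in Y_k.\tag{19}$$
The product $\Omega=\prod X_k$ is isomorphic, modulo null sets, to $[0,1]$. Let $A_k$ act on the $k$th coordinate, with all other coordinates fixed. This is a diffusion on $\Omega$: in each defining measure, the other coordinates of the two points are equal and have their product distribution. Put
$$A=\sum_kA_k,\qquad E=\bigcup_k\{\omega:\omega_k\in E_k\}.$$
Then $\mu(E)<\delta$.

By Lemma 5(3) and the presence of the complete operators, a zero of $A$ is unchanged by resampling any one coordinate. Kolmogorov's zero-one law shows that it is constant. Lemma 1 in $L^2$ therefore gives $x_n\to\mu(E)$. Since $0\le x_n\le1$, convergence holds in every $L^p$ with $p<\infty$.

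Each $A_l$ with $l\ne k$ vanishes on functions of $\omega_k$ alone. Hence $x_n^{(k)}(\omega_k)$ is the iteration for $A$ with anchor and starting point $1_{E_k}(\omega_k)\le1_E(\omega)$. Order preservation gives $x_n(\omega)\ge x_n^{(k)}(\omega_k)$ almost everywhere.

The events $\{\omega_k\in Y_k\}$ are independent and have probability at least $1/4$. Almost every $\omega$ belongs to infinitely many of them. Now (19) gives $\limsup x_n=1$ almost everywhere. □

Lemma 5 and Theorems 6, 9 and 11 give the following two characterizations.

**Corollary 12.** *Let $\Omega=[0,1]$, let $1<p<\infty$, and suppose that $(\gamma_n)$ is nonincreasing. Call $u\in L^p$ good if (2), with $x_1=u$, converges almost everywhere for every pair of diffusions.*

1. *If* (D) *holds, then $u$ is good if and only if $u\in L^2$.*
2. *Every indicator function is good if and only if* (D) *holds.*

*In particular, every $u\in L^p$ is good if and only if $p\ge2$ and* (D) *holds.*

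**Example 13.** Theorem 6 does not extend to arbitrary contractions $f$, even affine ones with an arbitrarily small constant $\kappa\in(0,1)$.

Fix $0<\delta<1$. By Menshov's theorem [14], there are an orthonormal sequence $(\phi_j)$ in $L^2(\delta,1)$ and square-summable coefficients $a_j$ such that $\sum a_j\phi_j$ diverges almost everywhere on $(\delta,1)$. We may assume that $a_j>0$ and $\sum a_j^2\le\delta$. Extend each $\phi_j$ by zero to $[0,1]$.

Choose pairwise disjoint sets $D_j,R_j\subset[0,\delta]$, both of measure $a_j^2/2$. The functions $v_j=(1_{D_j}-1_{R_j})/a_j$ are orthonormal. Put
$$f(x)=\sum_ja_jv_j+\kappa\sum_j\langle x,v_j\rangle\phi_j,\qquad A_j=A[\mu|_{D_j}\otimes\mu|_{R_j},0].$$
In the notation of Lemma 8, the point $z_i=\sum_{j>i}a_j(v_j+\kappa\phi_j)$ belongs to $Z_i$, and
$$\langle f(z_i)-z_i,y-z_i\rangle=\sum_{j\le i}a_j\langle v_j,y\rangle\le0,\qquad y\in Z_i.$$
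Thus $z_i$ solves (3) for $p=2$. The sequence $(z_i)$ diverges almost everywhere on $(\delta,1)$. By Lemma 8, for any admissible parameters there is a diffusion for which (1) does the same.

**Remark 14.** These results relate to those of Chen and Fan [1] as follows.

1. For submodular energies on $L^2$ and a constant anchor, Theorem 6 strengthens the conclusion of [1, Example 9] to dominated almost everywhere convergence, with the same parameters.
2. For $1<p<2$, no admissible parameters give almost everywhere convergence for all diffusions and all anchors in $L^p$. This holds even with $A=B$, and without any monotonicity assumption on the steps.
3. The counterexamples are nonlocal diffusions. They do not assert divergence for the particular uniformly elliptic operators in [1, Example 14].
4. The proof of Theorem 6 uses the energies in an essential way. Pointwise convergence for completely accretive operators that are not subdifferentials is not settled here.
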